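# Exact Regret of Posterior Sampling-Based Expected Improvement: Two Samples Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) can be measured from the maximum of a posterior sample path. One sample gives GP-EIMS, and an average over $M$ samples gives exploration enhanced EI (E³I). This paper shows that $M$, usually regarded as a Monte Carlo budget, determines the amount of exploration. For every nonsingular Gaussian prior on a finite domain, the Bayesian cumulative regret of GP-EIMS is asymptotically $3/2$ times the smallest value that any algorithm can achieve. With $M=2$, it attains that smallest value, including the constant in front of $\log^2T$. With $M\ge3$, it grows as $T^{1/2-1/M+o(1)}$. We also derive exact sampling rates for a fixed objective, and a sublinear regret bound for $M=2$ on continuous domains.

## 1 Introduction

Bayesian optimization (BO) selects the queries to a costly function by maximizing an acquisition function (AF) computed from a Gaussian process (GP) model. EI is a standard AF, but it needs a reference value, and noise makes this value hard to choose.

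Berk et al. (2019) proposed E³I, which averages EI over the maxima of $M$ posterior sample paths. Takeno et al. (2025) pointed out an error in its regret analysis. They proved a sublinear bound on the Bayesian cumulative regret (BCR) for the case $M=1$, which they call GP-EIMS, and left the case $M>1$ open.

This paper asks **how many samples should be used**. The Monte Carlo view suggests as many as possible, whereas the analogy with Thompson sampling suggests one. The answer is two.

On a finite domain, the smallest achievable BCR is $(1+o(1))C_*\log^2T$ for an explicit constant $C_*$. We prove the following.

| $M$ | Queries of a suboptimal input, relative to the Lai–Robbins rate | $\mathrm{BCR}_T$ |
|---|---|---|
| $1$ (GP-EIMS) | $3/2$ | $(3/2+o(1))\,C_*\log^2T$ |
| $2$ | $1$ | $(1+o(1))\,C_*\log^2T$ |
| $\ge3$ | $1/2+1/M$ | $T^{1/2-1/M+o(1)}$ |

For comparison, the bound of Takeno et al. (2025) is $O(\sqrt T\log T)$ on a fixed finite domain. The optimal choice $M=2$ needs no variance rescaling, no tuning parameter, and no knowledge of $T$.

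## 2 Preliminary

**Bayesian Optimization:** At iteration $t$, the algorithm queries $x_t\in\mathcal X$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. We write $f^*=\max_xf(x)$ and $\Delta_x=f^*-f(x)$. The number of queries of $x$ up to iteration $T$ is $N_T(x)$.

**Gaussian Process Model:** The prior is $f\sim\mathcal{GP}(0,k)$. The posterior mean and standard deviation before iteration $t$ are $\mu_{t-1}$ and $\sigma_{t-1}$. The symbols $\Pr_t$ and $\mathbb E_t$ condition on the data available at that time. The symbols $\Pr_f$ and $\mathbb E_f$ refer to a run on a fixed objective $f$. Except in Section 4.2.3, our results use the following assumption.

**Assumption 2.1.** The domain is $\mathcal X=\{1,\dots,J\}$ with $J\ge2$, and the kernel matrix $K$ on $\mathcal X$ is positive definite.

Squared exponential (SE) and Matérn kernels satisfy this on any finite set of distinct points. We write $f_i=f(i)$.

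**Performance Measure:** The BCR and the Bayesian simple regret are
$$\mathrm{BCR}_T=\sum_{t=1}^T\mathbb E[f^*-f(x_t)],\qquad \mathrm{BSR}_T=\mathbb E\bigl[f^*-\max_x\mu_T(x)\bigr].$$

**Optimal Constants:** An algorithm whose expected regret is subpolynomial for every $f$ must satisfy $\mathbb E_fN_T(j)\ge(2-o(1))\sigma^2\log T/\Delta_j^2$ for each suboptimal $j$ (Lai and Robbins, 1985). For the Bayesian counterpart, define
$$\rho_{ij}=\frac{\Pr(f_i=f^*\mid f_i-f_j=0)}{\sqrt{2\pi\operatorname{Var}(f_i-f_j)}},\qquad \rho=\sum_{i\ne j}\rho_{ij},\qquad C_*=\frac{\sigma^2\rho}{2},$$
where the sum is over ordered pairs. Thus $\rho$ is the density at zero of the gap between the two largest values of $f$.

**Proposition 2.2.** Under Assumption 2.1, every algorithm, even one that knows $T$, satisfies $\mathrm{BCR}_T\ge(1-o(1))C_*\log^2T$.

This is the lower bound of Lai (1987). Appendix E verifies it for our prior.

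**Expected Improvement:** Let $Q$ be the standard Gaussian upper tail, and let $h(u)=\int_u^\infty Q$. Then
$$\mathrm{EI}(\mu,s,y)=s\,h\bigl((y-\mu)/s\bigr).$$
This is strictly increasing in $\mu$ and $s$, and it is strictly decreasing and 1-Lipschitz in $y$.

We use three standard facts. The ratio $Q/h=-(\log h)'$ is increasing. As $u\to\infty$, we have $Q(u)/h(u)\sim u$. For $u\ge0$, $h(u)$ is within constant factors of $e^{-u^2/2}/(1+u^2)$. Hence $\psi=Q\circ h^{-1}$ is increasing, $\psi(\epsilon)/\epsilon$ is decreasing, and for an absolute constant $c>0$,
$$\psi(\epsilon)\ge c\,\epsilon\sqrt{\log(e+1/\epsilon)}\qquad(0<\epsilon\le2).\tag{1}$$

## 3 Literature Review

### 3.1 Regret Analysis of EI

Takeno et al. (2025) obtain $\mathrm{BCR}_T=O(\sqrt{T\gamma_T\log T})$ for GP-EIMS, where $\gamma_T$ is the maximum information gain (Srinivas et al., 2010). Their argument builds on an analysis of the probability of improvement (Takeno et al., 2024). J. Wang et al. (2025) prove sublinear regret for reference values based on the posterior mean, and S. Wang et al. (2026) bound the simple regret for posterior quantiles. These results are upper bounds and do not identify a leading constant.

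Ryzhov (2016) studies EI with the largest posterior mean as the reference, for independent alternatives. He shows that suboptimal alternatives are sampled at a logarithmic rate. The mechanism is a balance between their exponentially small EI and the EI of order $t^{-1/2}$ of the best alternative. The same balance produces the term $1/2$ in our rate $1/2+1/M$.

### 3.2 Other Related Works

Takeno (2026) examines experimentally how the number of Monte Carlo samples affects lookahead AFs.

Tong et al. (2026) analyze ReMax, a different policy that optimizes the best outcome among $M$ virtual draws. For distinct means, they bound its regret by $M-1$ times the Lai–Robbins rate, so it is optimal for $M=2$. The regret of ReMax remains logarithmic for larger $M$, unlike that of E³I. Their proof uses the integrability of the reciprocal EI of the best input, as does our proof of Theorem 4.2(ii).

To our knowledge, the dependence of the regret of E³I on $M$ has not been determined before.

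## 4 E³I with $M$ Samples

### 4.1 Algorithm

Fix an integer $M\ge1$ and start with no data. At each iteration $t$:

1. Draw independent posterior sample paths $g_1,\dots,g_M$, and set $g_m^*=\max_xg_m(x)$.
2. Query a maximizer $x_t$ of $\frac1M\sum_{m=1}^M\mathrm{EI}(\mu_{t-1}(x),\sigma_{t-1}(x),g_m^*)$, breaking ties by any fixed rule.

Some nondegeneracy of the prior is necessary. For $k(x,x')=xx'$ on $\{0,1\}$, the AF is always zero at $0$ and positive at $1$. Hence $\mathrm{BCR}_T=T/\sqrt{2\pi}$ for every $M$. For the same reason, the condition $k(x,x)\le1$ in Takeno et al. (2025) should be read as $k(x,x)=1$, which their variance lower bound requires.

### 4.2 Regret Analysis

Throughout, let
$$\kappa=\frac12+\frac1M.$$
The positive constants $c,C$ may change from line to line and may depend on the prior, $\sigma$, and $M$. Dividing all function values by $\sigma$ does not change the queries. We therefore take $\sigma=1$ in all proofs under Assumption 2.1.

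Within iteration $t$, write $\mu_i=\mu_{t-1}(i)$, $s_i=\sigma_{t-1}(i)$, and $n_i=N_{t-1}(i)$. Let $b$ be a maximizer of $\mu_i$, and set
$$\hat\Delta_i=\mu_b-\mu_i,\qquad z_i=\hat\Delta_i/s_i,\qquad I_i(y)=\mathrm{EI}(\mu_i,s_i,y),\qquad I^*=\max_iI_i(\mu_b).$$

The posterior covariance is $\Sigma=(K^{-1}+\operatorname{diag}(n))^{-1}$. Let $\nu_-$ and $\nu_+$ be the smallest and largest eigenvalues of $K^{-1}$. Then $\operatorname{diag}(n+\nu_+)^{-1}\preceq\Sigma\preceq\operatorname{diag}(n+\nu_-)^{-1}$. In particular,
$$n_i+\nu_-\le s_i^{-2}\le n_i+\nu_+,\tag{2}$$
and the eigenvalues of the posterior correlation matrix lie in $[c,C]$.

The analysis rests on the following bounds for the selection probabilities.

**Lemma 4.1.** Under Assumption 2.1, the following hold for any data.

- **(a)** $s_{x_t}\ge s_b$.
- **(b)** Suppose that $i=b$ or $s_j>s_i$. If $\epsilon>0$ and $I_j(\mu_i+s_ih^{-1}(\epsilon))>\epsilon s_i$, then $\Pr_t(x_t\ne i)\ge\psi(\epsilon)^M$.
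- **(c)** For $j\neq b$, $\Pr_t(x_t=j)\le\bigl(C\sqrt t\,s_jQ(z_j)\bigr)^M$.
- **(d)** If $I^*>2s_b$, then $\Pr_t\bigl(I_{x_t}(\mu_b)\ge I^*/2\bigr)\ge c$.

*Proof.* (a) If $s_i<s_b$, then $I_i<I_b$ everywhere, so $i$ is not selected.

(b) Put $y_1=\mu_i+s_ih^{-1}(\epsilon)$. The hypothesis says $I_j(y_1)>I_i(y_1)$, which also forces $s_j>s_i$ when $i=b$. The derivative
$$(I_j-I_i)'(y)=Q\Bigl(\frac{y-\mu_i}{s_i}\Bigr)-Q\Bigl(\frac{y-\mu_j}{s_j}\Bigr)\tag{3}$$
is then first positive and then negative, and $I_j-I_i\to0$ at $+\infty$. Hence $I_j>I_i$ on $[y_1,\infty)$. With probability $\psi(\epsilon)^M$, all $g_m(i)$ exceed $y_1$, in which case $j$ has a larger AF than $i$.

(c) By (2), we can take $A=C\sqrt t\,s_j$ so that $A\ge Ms_j/s_i$ for every $i$. In particular, $A\ge1$. Put $\theta=MI_j(\mu_b)$, so that $\theta/s_i\le Ah(z_j)$ for every $i$.

If $\theta\ge I_b(\mu_b)$, then $Ah(z_j)\ge h(0)$. Monotonicity of $Q/h$ gives $AQ(z_j)\ge1/2$, and the claim is trivial.

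Suppose that $\theta<I_b(\mu_b)$ and $x_t=j$. By (a) and (3), $I_j-I_b$ is nondecreasing on $(-\infty,\mu_b]$. Therefore
$$\sum_mI_b(g_m^*\vee\mu_b)\le\sum_mI_j(g_m^*\vee\mu_b)\le\theta<I_b(\mu_b).$$
It follows that every $g_m^*$ exceeds $\mu_b$. Since $j$ maximizes the AF, we obtain $I_i(g_m^*)\le\theta$ for all $i$ and $m$. Thus each path satisfies $g_m(i)\ge I_i^{-1}(\theta)$ for some $i$. For one path, this has probability at most
$$\sum_i\psi(\theta/s_i)\le J\psi(Ah(z_j))\le JA\,Q(z_j).$$
Independence of the paths gives (c).

(d) By the bound on the correlation matrix, with probability at least $c$ we have $\mu_i-s_i\le g_m(i)\le\mu_i$ for all $i$ and $m$. Then every $g_m^*$ lies in $[\mu_b-s_b,\mu_b]$. Comparing AF values gives $I_{x_t}(\mu_b)+s_b\ge I^*$. ∎

The lemma explains $\kappa$. When $s_b\approx t^{-1/2}$, input $j$ is selected with probability roughly $(\sqrt t\,e^{-z_j^2/2})^M$. The power $M$ appears because a single low sample is enough to make $b$ win. This probability equals $1/t$ when $z_j^2=2\kappa\log t$.

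#### 4.2.1 Sampling Rates for a Fixed Objective

**Theorem 4.2.** Suppose that Assumption 2.1 holds, and run the algorithm on a fixed $f\in\mathbb R^J$ with a unique maximizer. Let $j$ be suboptimal.

**(i)** For every $M$, almost surely,
$$\frac{N_T(j)}{\log T}\to\Bigl(\frac12+\frac1M\Bigr)\frac{2\sigma^2}{\Delta_j^2}.$$

**(ii)** If $M\le2$ and the values of $f$ are distinct, then $\mathbb E_fN_T(j)/\log T$ has the same limit.

The proof is in Appendix B. Thus $M=2$ attains the Lai–Robbins rate. For $M\ge3$, the algorithm explores below that rate, and the next subsection quantifies the cost.

#### 4.2.2 Exact BCR for Finite Input Domain

Let $v_t=\mathbb E_t[f^*]-\mu_b\ge0$. Since $\mathbb E f(x_t)=\mathbb E\mu_{t-1}(x_t)$, we have
$$\mathrm{BCR}_T=D_T+V_T,\qquad D_T=\sum_{t=1}^T\mathbb E\hat\Delta_{x_t},\qquad V_T=\sum_{t=1}^T\mathbb Ev_t.\tag{4}$$
Here $D_T$ is the cost of deliberate exploration, and $V_T$ is the cost of not knowing the maximizer. The next three lemmas hold under Assumption 2.1.

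**Lemma 4.3.** For every $M$, we have $D_T=O(\log^2T)$ and
$$D_T\le(\kappa+o(1))C_*\log^2T+C\,\mathrm{BCR}_T/\log T.$$

**Lemma 4.4.** If $M\le2$, then $V_T=O\bigl((\log T\log\log T)^{3/2}\bigr)$. If $M\ge3$, then $V_T=O(T^{1/2-1/M}\log T)$.

**Lemma 4.5.** For every $M$, $\mathrm{BCR}_T\ge(\kappa-o(1))C_*\log^2T$.

The case $M=2$ of Lemma 4.4 is the delicate one. Without the logarithmic factor in (1), its proof would not give $V_T=o(\log^2T)$. These lemmas and Theorem 4.2 yield the main result.

**Theorem 4.6.** Suppose that Assumption 2.1 holds and $f\sim\mathcal N(0,K)$. Then, as $T\to\infty$,
$$\mathrm{BCR}_T=\begin{cases}(3/2+o(1))\,C_*\log^2T,&M=1,\\[2pt](1+o(1))\,C_*\log^2T,&M=2,\\[2pt]T^{1/2-1/M+o(1)},&M\ge3.\end{cases}$$
Moreover, $\mathrm{BSR}_T\le T^{-1+o(1)}$ for $M\le2$, and $\mathrm{BSR}_T=T^{-1/2-1/M+o(1)}$ for $M\ge3$.

Appendix C proves the lemmas and the theorem. By Proposition 2.2, $M=2$ is asymptotically optimal among all algorithms, and no other $M$ is.

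#### 4.2.3 BCR Upper Bound for Continuous Input Domain

On continuous domains, the two-sample rule retains the guarantee of GP-EIMS up to a factor $\sqrt{\log T}$.

**Theorem 4.7.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $f\sim\mathcal{GP}(0,k)$ with $k(x,x)=1$. Suppose that $\Pr(\sup_x|\partial_if(x)|>u)\le Ce^{-cu^2}$ for every coordinate $i$ and all $u>0$. Then $M=2$ gives $\mathrm{BCR}_T=O(\sqrt{T\gamma_T}\,\log T)$.

The proof is in Appendix D. The bound is sublinear for SE kernels and for Matérn kernels with smoothness greater than two.

## 5 Comparison with Reported Experiments

Takeno et al. (2025) ran E³I with $M=10$. They observed low cumulative regret, but in some settings the simple regret stagnated. Our results show the same pattern: a larger $M$ makes fewer exploratory queries on a typical run and has a slower simple regret rate. The agreement is only qualitative, since our theorems concern long horizons. We report no new experiments.

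## 6 Conclusion

The number of posterior samples in EI acts as an exploration parameter of strength $1/2+1/M$. On finite domains, one sample incurs 50% more regret than necessary, two samples are asymptotically optimal, and three or more incur polynomial regret.

**Limitation and Future Work:** The exact results fix the domain and the prior and let $T\to\infty$. Their lower-order terms depend on $J$ and on the conditioning of $K$, so they do not rank the choices of $M$ at short horizons. We also assume exact posterior sampling. The best $M$ on continuous domains remains open.

## A Auxiliary Lemmas

Take $T$ large, and put
$$\ell=\log T,\qquad w=\ell^{1/4},\qquad\omega=\sqrt{\log\ell},\qquad\delta=\min_{i\ne j}|f_i-f_j|.$$
Let $a$ be the maximizer of $f$, and let $S_T=T-N_T(a)$. By (2), when an input is queried for the $n$-th time, its standard deviation is at most $\bar s_n=(n-1+\nu_-)^{-1/2}$.

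We draw all noise values in advance, and let $\xi_i(n)$ be the sum of the first $n$ values at input $i$. The posterior samples use fresh randomness. Hence conditioning additionally on $f$ and on all the noise does not change the law of $x_t$ given the data.

With $\xi=(\xi_i(n_i))_i$ and $\bar y$ the vector of sample means (zero at unqueried inputs),
$$\mu=f+\Sigma(\xi-K^{-1}f)=\bar y-\Sigma K^{-1}\bar y.\tag{5}$$
Define
$$R=\|K^{-1/2}f\|,\qquad\Xi=\max_i\max_{1\le n\le T}\frac{|\xi_i(n)|}{\sqrt n},\qquad W=1+R+\sqrt J\,\Xi,\qquad Z=\delta/W.$$

**Lemma A.1.** For all $t\le T$, all $i$, and all $j\ne b$,
$$|\mu_i-f_i|\le Ws_i,\qquad Z\le\hat\Delta_j+s_b+s_j.\tag{6}$$
Furthermore, $\mathbb E\Xi^2\le C\omega^2$, and for all $u>0$,
$$\Pr(Z\le u)\le C\omega u,\qquad\mathbb E[W\mathbf 1\{Z\le u\}]\le C\omega^2u.\tag{7}$$

*Proof.* Apply Cauchy–Schwarz to (5) in the inner product defined by $\Sigma$. Since $\xi^\top\Sigma\xi\le J\Xi^2$ and $\Sigma\preceq K$, this gives the first part of (6). The second follows from $\delta\le|f_b-f_j|$ and $W\ge1$.

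The maximal inequality on dyadic blocks gives $\Pr(\Xi>u)\le C\ell e^{-u^2/4}$, and hence $\mathbb E\Xi^2\le C\omega^2$.

The direction of $K^{-1/2}f$ is uniform on the sphere and independent of $(R,\Xi)$. Thus $\Pr(\delta\le uW\mid R,\Xi)\le CuW/R$. Since $J\ge2$, we have $\mathbb E[1/R]<\infty$. Independence of $R$ and $\Xi$ now gives (7). ∎

**Lemma A.2.** For each $\eta\in(0,1)$, there is $\eta'>0$ such that the following holds for all large $\Lambda$. If
$$\frac{s_j}{s_i}\ge e^{(1/2-\eta')\Lambda}\quad\text{and}\quad\frac{\mu_i-\mu_j}{s_j}\le(1+\eta')\sqrt{2(1-\eta)\kappa\Lambda},$$
then $\Pr_t(x_t\ne i)\ge ce^{-(1-\eta)\Lambda}$.

*Proof.* Let $\epsilon=e^{-(1-\eta)\Lambda/M}$ and $y=\mu_i+s_ih^{-1}(\epsilon)$. For $\eta'<1/2$, we have $s_ih^{-1}(\epsilon)/s_j\to0$, so
$$\log\frac{I_j(y)}{s_i}\ge\Lambda\Bigl[\frac12-\eta'-(1+\eta')^2(1-\eta)\kappa-o(1)\Bigr].$$
At $\eta'=0$, the bracket tends to $\eta/2-(1-\eta)/M$. Hence $I_j(y)>\epsilon s_i$ for small $\eta'$ and large $\Lambda$. Apply Lemma 4.1(b) and (1). ∎

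## B Proof of Theorem 4.2

In this appendix, constants may also depend on $f$ and $\eta$.

### B.1 Almost Sure Limit

We use Lévy's extension of the Borel–Cantelli lemma. On the event that the conditional probabilities of adapted events have a divergent sum, the number of occurrences is almost surely asymptotic to that sum.

*Consistency.* By (5), $\mu$ stays bounded almost surely. Also, $s_b\le s_{x_t}\to0$. Suppose that some input is queried only finitely often. Then $I^*$ is bounded away from zero, and Lemma 4.1(d) applies at all large $t$. It gives $s_{x_t}\ge I_{x_t}(\mu_b)\ge I^*/2$ infinitely often, a contradiction.

Thus all counts diverge and $\mu\to f$. Eventually $b=a$, and $z_j^2=(\Delta_j^2+o(1))n_j$.

*Upper bound.* Fix $\eta\in(0,1)$. By Lemma 4.1(c), the event $\{x_t=j\ne b,\ z_j^2\ge2(\kappa+\eta)\log t\}$ has probability at most $Ct^{-1-M\eta}$. It therefore occurs finitely often. Letting $\eta\downarrow0$ gives $\limsup N_T(j)/\ell\le2\kappa/\Delta_j^2$. In particular, $S_T=O(\ell)$.

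*Lower bound.* Suppose that $N_T(j)\le2(1-\eta)\kappa\ell/\Delta_j^2$ for infinitely many $T$. For such large $T$ and all $T/2<t\le T$, we have $s_a\le C/\sqrt T$ and $s_j\ge c/\sqrt\ell$. Lemma A.2 applies with $i=a$ and $\Lambda=\ell$, and gives
$$\sum_{t\le T}{\Pr}_t(x_t\ne a)\ge cT^\eta.$$
By Lévy's theorem, this contradicts $S_T=O(\ell)$. ∎

### B.2 Limit in Expectation

Fatou's lemma gives the lower bound. For the upper bound, fix $0<\eta<\delta/4$, and let $\mathbb E'$ denote expectation given $f$ and all the noise.

*Step 1: reduction.* Put $B=1+\max_i\sup_{n\ge1}|\xi_i(n)|/n$, which has a Gaussian tail. By (5), $\|\mu\|\le CB$ and $n_i(\mu_i-f_i)=\xi_i-(K^{-1}\mu)_i$. Hence, for every count vector,
$$|\mu_i-f_i|\le C\,\frac{|\xi_i(n_i)|+B}{1+n_i}.\tag{8}$$
There is thus an integer $L$, determined by the noise and with an exponential tail, such that $n_i\ge L$ implies $|\mu_i-f_i|\le\eta$.

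For fixed $u>0$, Lemma 4.1(c) gives $\Pr_t(x_t=j)\le C/T$ whenever $\hat\Delta_j\ge u$ and $n_j\ge2\kappa\ell/u^2$. Therefore
$$\mathbb E'\#\{t\le T:x_t=j,\ \hat\Delta_j\ge u\}\le2\kappa\ell/u^2+C.\tag{9}$$
Call an iteration *stuck* if $\mu_b<f^*-2\eta$, and let $U_T$ count the stuck iterations up to $T$. By (9),
$$\mathbb E_fN_T(j)\le\frac{2\kappa\ell}{(\Delta_j-3\eta)^2}+C+\mathbb E_fL+\mathbb E_fU_T.$$
It suffices to show $\mathbb E_fU_T=o(\ell)$.

*Step 2: two bounds on $U_T$.* Let $Y=\min\{1,\inf_nI_a(f^*-\eta)\}$, where the infimum is over all count vectors. This variable is determined by the noise, and $I^*\ge Y$ in every stuck iteration.

By Lemma 4.1(a) and (d), a stuck iteration has $s_{x_t}\ge Y/2$ with probability at least $c$. This can happen at most $C/Y^2$ times. Hence
$$\mathbb E'U_T\le C/Y^2.\tag{10}$$

If $x_t\ne b$ and $n_{x_t}\ge L+\nu_+$, then (2) and Lemma 4.1(a) give $n_b\ge L$, so $\hat\Delta_{x_t}\ge\delta/2$. By (9), $\mathbb E'\#\{t\le T:x_t\ne b\}\le C(L+\ell)$.

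Choose $c_0\in(0,1)$ such that $c_0\epsilon h^{-1}(\epsilon)\le\eta$ for all $\epsilon\in(0,1]$. At most $C/Y$ iterations have $s_b>c_0\sqrt Y$. In any other stuck iteration, $\epsilon=\sqrt Y$ satisfies
$$I_a(\mu_b+s_bh^{-1}(\epsilon))\ge I_a(f^*-\eta)\ge Y>\epsilon s_b.$$
Since $M\le2$, Lemma 4.1(b) gives $\Pr_t(x_t\ne b)\ge cY$. Consequently,
$$\mathbb E'U_T\le C(L+\ell)/Y.\tag{11}$$

*Step 3: $1/Y$ is integrable.* Let $X_m$ be the supremum of $(f_a-\mu_a)/s_a$ over count vectors with $n_a=m$. By (8), $\mathbb E_fX_m\le C$. Each member of this Gaussian family has variance
$$1-\frac{(\Sigma K^{-1}\Sigma)_{aa}}{s_a^2}\le1-\nu_-s_a^2\le1-\frac{c}{m+1}.$$
The Gaussian concentration inequality for suprema therefore gives, for $u>0$,
$${\Pr}_f(X_m>C+u)\le\exp\Bigl(-\frac{u^2}{2(1-c/(m+1))}\Bigr).$$
If $n_a=m$ and $X_m\le\eta\sqrt m/2$, then $I_a(f^*-\eta)\ge\eta/2$. Using the lower bound on $h$ in the other case, we get
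$$\frac1Y\le C+C\sum_{m\ge0}\sqrt{m+1}\,(1+X_m^2)\,e^{(X_m-\eta\sqrt m)_+^2/2}\,\mathbf 1\{X_m>\eta\sqrt m/2\}.$$
Each term has finite expectation because the variance bound is below one. For large $m$ and $x\ge\eta\sqrt m/2$, we have $(x-\eta\sqrt m)_+^2-(x-C)^2\le-c\sqrt m\,x$. The expectations thus decay exponentially in $m$, and $\mathbb E_f[1/Y]<\infty$.

Finally, $\Pr_f(L>C\ell)\le1/T$ for a large $C$, and $U_T\le T$. On $\{L\le C\ell\}$, (10) and (11) give $\mathbb E'U_T/\ell\le C\min\{1/Y,\,1/(Y^2\ell)\}$. Dominated convergence completes the proof. ∎

## C Proofs for Section 4.2.2

### C.1 Proof of Lemma 4.3

A query of $j$ contributes $\hat\Delta_j=z_js_j$ to $D_T$, so we consider only $j\ne b$. By Lemma 4.1(a), we may assume $s_j\ge s_b$, and then (6) gives $Z\le(z_j+2)s_j$. Let
$$\zeta_n=\sqrt{2\kappa\log(T/n)}+w.$$
We divide the $n$-th queries of each input into three classes.

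*Class 1: $z_j>\zeta_n$.* Lemma 4.1(c) and the identity $M\kappa=M/2+1$ give
$$(z_j+2)^2\,{\Pr}_t(x_t=j)\le C\ell\,(T/n)^{M/2}e^{-M\zeta_n^2/2}\le C\ell\,\frac nT\,e^{-w^2/2}.$$
By (2), $ns_j\le C/s_j\le C(z_j+2)\min\{\sqrt T,1/Z\}$. Hence
$$z_js_j\,{\Pr}_t(x_t=j)\le\frac{C\ell e^{-w^2/2}}{T}\min\{\sqrt T,1/Z\}.$$
By (7), the minimum has expectation at most $C\omega\ell$. Summing over $t$ and $j$, this class contributes $o(1)$.

*Class 2: $z_j\le\zeta_n$ and $W>w$.* The query costs at most $C\sqrt{\ell/n}$ and requires $Z\le C\sqrt{\ell/n}$. By (7), its expected cost is at most $C\omega^2\ell/(wn)$. The sum over $n\le T$ is $o(\ell^2)$.

*Class 3: $z_j\le\zeta_n$ and $W\le w$.* Put $u_n=(\zeta_n+4w)\bar s_n$ and $F_{ij}=f_i-f_j+2w\bar s_n$. By (6), $0\le\hat\Delta_j\le F_{bj}\le u_n$. The cost is therefore at most
$$\sum_{i\ne j}F_{ij}\mathbf 1\{0\le F_{ij}\le u_n\}.\tag{12}$$
Each $f_i-f_j$ has a bounded density, so (12) has expectation at most $Cu_n^2$. Since
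$$\sum_{n\le T}u_n^2=\sum_{n\le T}\frac{2\kappa\log(T/n)}{n}+O(w\ell^{3/2})=(\kappa+o(1))\ell^2,$$
we obtain $D_T=O(\ell^2)$.

It remains to sharpen Class 3. The terms with $n\le\ell^5$ contribute $O(\ell\log\ell)$. For $n>\ell^5$, we have $u_n\le C\ell^{-2}$. If also $\Delta_j>1/\ell$, the cost is at most $C\Delta_j/\ell$. Such queries contribute at most $C\,\mathrm{BCR}_T/\ell$ in total.

For the remaining queries, insert $\mathbf 1\{\Delta_j\le1/\ell\}$ into (12). By Gaussian conditioning, the density of $f_i-f_j$ restricted to this event is $\rho_{ij}+o(1)$, uniformly on $[-C\ell^{-2},C\ell^{-2}]$. Their total contribution is thus at most
$$(\rho+o(1))\sum_{n\le T}\frac{u_n^2}{2}=(\kappa+o(1))C_*\ell^2.\qquad∎$$

### C.2 Proof of Lemma 4.4

For a parameter $\lambda>0$, define $H(r)=(1+r)^{-2}+H_M(\lambda r)$, where
$$H_M(r)=\begin{cases}\bigl((1+r)\log(e+r)\bigr)^{-1},&M\le2,\\(1+r)^{-1/(M-1)},&M\ge3.\end{cases}$$
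The function $H$ is decreasing and satisfies $H(2r)\ge H(r)/4$. Write $p_j=\Pr_t(x_t=j)$. We claim that, with $C$ independent of $\lambda$,
$$v_t\le C\lambda\sum_jp_j\hat\Delta_j+C\sum_jp_js_jH(Z/s_j).\tag{13}$$
Put $s=s_b$, and note that $v_t\le\sum_iI_i(\mu_b)\le JI^*$.

*Case 1: $I^*>2s$.* By Lemma 4.1(d), the inputs with $I_j(\mu_b)\ge I^*/2$ have total probability at least $c$. Each of them has $s_j>s$, so $j\ne b$ and $Z/s_j\le z_j+2$. For each of them,
$$v_t\le2Js_jh(z_j)\le Cs_j(3+z_j)^{-2}\le Cs_jH(Z/s_j).$$
This proves (13).

*Case 2: $I^*\le2s$.* Put $r_j=\hat\Delta_j/s$ and $r=\min_{j\ne b}r_j$. If $z_j\le1$, then $s_j\le2s/h(1)$, and otherwise $s_j\le\hat\Delta_j$. Thus (6) gives $Z/s\le C(1+r)$. Since $s_{x_t}\ge s$, it suffices to prove
$$v_t\le C\lambda\sum_jp_j\hat\Delta_j+CsH(1+r).\tag{14}$$

Choose a constant $r_0\ge3$ such that $h(x^{1/4})\le x^{-2}$ for $x\ge r_0$. If $r\le r_0$, then (14) follows from $v_t\le2Js$. Otherwise, put
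$$u=r^{1/4},\qquad\epsilon=\max_{j\ne b}I_j(\mu_b+us)/s\le2.$$
For any $y$, we have $f^*-f_b\le(y-f_b)_++\sum_{j\ne b}(f_j-y)_+$. Taking $y=\mu_b-us$ gives
$$v_t\le s\,h(u)+\sum_{j\ne b}s_jh(z_j-\theta_j),\qquad\theta_j=\frac{us}{s_j}\le z_jr_j^{-3/4}.$$
We bound each summand in one of two ways.

- If $z_j\le r_j^{1/4}$, then $\theta_j\le1$ and $\theta_jz_j\le1$. Since $|(\log h)'(x)|\le C(1+|x|)$, the summand is at most $Cs_jh(z_j+\theta_j)\le Cs\epsilon$.
- If $z_j>r_j^{1/4}$, then $\theta_j\le z_j/2$ and $s_j\le sr_j$. The summand is at most $sr_jh(r_j^{1/4}/2)\le Csr^{-2}$.

Hence $v_t\le Cs(\epsilon+r^{-2})$, which proves (14) if $\epsilon\le r^{-2}$.

If $\epsilon>r^{-2}$, then $h^{-1}(\epsilon)<u$, and Lemma 4.1(b) gives $\sum_jp_j\hat\Delta_j\ge rs\,\psi(\epsilon)^M$. This proves (14) when $\epsilon\le\lambda r\psi(\epsilon)^M$.

In the remaining case, (1) gives $\epsilon\log(e+1/\epsilon)\le C/(\lambda r)$ for $M\le2$, and $\epsilon^{M-1}\le C/(\lambda r)$ for $M\ge3$. Together with $\epsilon\le2$, each implies $\epsilon\le CH_M(\lambda r)\le CH(1+r)$. This completes the proof of (13).

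*Summation.* Since $H$ is decreasing, (7) gives $\mathbb EH(Z/s)\le C\omega s\int_0^{1/s}H$ for each fixed $s>0$. Take expectations in (13), sum over $t$, and index the queries of each input by $n$. This yields
$$V_T\le C\lambda D_T+C\omega\sum_{n\le T}\bar s_n^2\int_0^{1/\bar s_n}H(r)\,dr.$$
Recall that $D_T=O(\ell^2)$.

For $M\le2$, take $\lambda=\ell^{-1/2}$. Each integral is at most $1+C\lambda^{-1}\log\ell$, so $V_T=O((\ell\log\ell)^{3/2})$.

For $M\ge3$, put $\beta=1/(M-1)\le1/2$. Each integral is at most $1+C\lambda^{-\beta}\bar s_n^{\beta-1}$, so
$$V_T\le C\lambda\ell^2+C\omega\bigl(\ell+\lambda^{-\beta}T^{(1-\beta)/2}\bigr).$$
The choice $\lambda=T^{1/2-1/M}/\ell$ gives $V_T=O(T^{1/2-1/M}\ell)$. ∎

### C.3 Proof of Lemma 4.5

Fix $\eta\in(0,1/2)$. Let $j$ be the second best input, and let $\Gamma=\Delta_j$. Consider any $f$ with $R\le w/2$ and $T^{-1/2+\eta}\le\Gamma\le1/\ell$. All estimates below are uniform over such $f$. Put
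$$\Lambda=\log(T\Gamma^2)\ge2\eta\ell,\qquad n^*=2(1-\eta)\kappa\Lambda/\Gamma^2.$$
Then $n^*\to\infty$ and $T/n^*=e^{(1-o(1))\Lambda}$. By Lemma A.1, $\Pr_f(W\le w)\to1$.

Suppose that $T/2<t\le T$, $W\le w$, and $S_{t-1}\le n^*$. Then $s_a\le C/\sqrt T$ and $s_j\ge(1-o(1))/\sqrt{n^*}$. By (6),
$$\frac{\mu_a-\mu_j}{s_j}\le\frac{\Gamma}{s_j}+2w\le(1+o(1))\sqrt{2(1-\eta)\kappa\Lambda}.$$
Lemma A.2 gives $\Pr_t(x_t\ne a)\ge ce^{-(1-\eta)\Lambda}$. The sum of this bound over $T/2<t\le T$ is at least $ce^{\eta\Lambda}/\Gamma^2\ge\ell n^*$. Therefore
$$\mathbb E_fS_T\ge\ell n^*\,{\Pr}_f(W\le w,\ S_T\le n^*).$$
Also, $\mathbb E_fS_T\ge n^*\Pr_f(S_T>n^*)$. Together these give $\mathbb E_fS_T\ge(1-o(1))n^*$.

Each suboptimal query costs at least $\Gamma$. The density of $\Gamma$ restricted to $\{R\le w/2\}$ is $\rho-o(1)$, uniformly on $(0,1/\ell]$. Hence
$$\mathrm{BCR}_T\ge(1-o(1))(1-\eta)\kappa\rho\int_{T^{-1/2+\eta}}^{1/\ell}\frac{2\log(Tu^2)}{u}\,du=\bigl((1-\eta)(1-4\eta^2)-o(1)\bigr)\kappa C_*\ell^2.$$
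Let $\eta\downarrow0$. ∎

### C.4 Proof of Theorem 4.6

Let $M\le2$. By (4) and Lemmas 4.3 and 4.4, $\mathrm{BCR}_T=O(\ell^2)$. The second bound in Lemma 4.3 then gives $\mathrm{BCR}_T\le(\kappa+o(1))C_*\ell^2$, and Lemma 4.5 matches it.

Let $M\ge3$. The upper bound follows from Lemmas 4.3 and 4.4. For the lower bound, note that $f$ has a unique maximizer almost surely, and let $j\ne a$. By Theorem 4.2(i) and its proof, almost surely $b=a$ eventually, $s_j$ is of order $(\log t)^{-1/2}$, $s_a/s_j\to0$, and $z_j^2\sim2\kappa\log t$. The posterior standard deviation of $f_j-f_a$ is therefore $(1+o(1))s_j$, and
$$v_t\ge\mathbb E_t(f_j-f_a)_+=t^{-\kappa+o(1)}\quad\text{almost surely}.$$
For every $\eta>0$, it follows that $\mathbb Ev_t\ge t^{-\kappa-\eta}/2$ for large $t$. Thus $\mathrm{BCR}_T\ge V_T\ge T^{1-\kappa-o(1)}$, where $1-\kappa=1/2-1/M$.

Finally, $\max_i\mu_t(i)$ is a submartingale, so $\mathbb Ev_t$ is nonincreasing. Hence $\mathrm{BSR}_T=\mathbb Ev_{T+1}\le V_T/T$. Lemma 4.4 and the lower bound above give the claims on the simple regret. ∎

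## D Proof of Theorem 4.7

Here $\sigma$ is not normalized. We use three known facts, valid under the hypotheses of the theorem.

1. $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C\gamma_T$ (Srinivas et al., 2010).
2. $\sigma^2/(\sigma^2+t-1)\le\sigma_{t-1}^2(x)\le1$ (Takeno et al., 2025, Lemma D.1).
3. For $t\le T$ and $p\in(0,1)$, with unconditional probability at least $1-p$, we have $f^*\le\max_x\{\mu_{t-1}(x)+\sqrt{C\log(T/p)}\,\sigma_{t-1}(x)\}$ (Takeno et al., 2025, Lemma 4.7).

Fact 3 also holds for $g_1^*$, which has the same law as $f^*$ given the data. Lemma 4.1(a) holds on any domain.

Put $G=\min\{g_1^*,g_2^*\}$ and $X_t=(G-\mu_{t-1}(x_t))_+$. Since $x_t$ maximizes the AF, $2I_{x_t}(G)\ge\max_xI_x(g_1^*)$. By facts 2 and 3, the right side is at least $c(p/T)^C$ with probability at least $1-p$. On that event, $X_t^2/s_{x_t}^2\le C\log(T/p)$.

Integrating this tail gives $\mathbb E(X_t^2/s_{x_t}^2-C\ell)_+\le C/T$. By facts 1 and 2,
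$$\sum_{t\le T}\mathbb EX_t^2=O(\gamma_T\ell).\tag{15}$$

We bound the two terms of (4). First, $\hat\Delta_{x_t}\le X_t+(\mu_b-G)_+$ and $\mathbb E_t(\mu_b-G)_+\le2h(0)s_b\le s_{x_t}$. Cauchy–Schwarz, fact 1, and (15) give $D_T=O(\sqrt{T\gamma_T\ell})$.

Second, let $P(y)=\Pr_t(f^*>\mu_b+y)$. Since $X_t\ge(G-\mu_b)_+$ and the two samples are independent, $\mathbb E_tX_t^2\ge\int_0^\infty2yP(y)^2\,dy$. Applying Cauchy–Schwarz on $[1/T,T]$ gives
$$v_t\le\int_0^\infty P(y)\,dy\le\frac1T+\sqrt{\ell\,\mathbb E_tX_t^2}+\frac{\mathbb E_t(f^*-\mu_b)^2}{T}.$$
Here $\mathbb E(f^*-\mu_b)^2\le4\mathbb E\|f\|_\infty^2<\infty$. Summing and using (15) gives $V_T=O(\sqrt{T\gamma_T}\,\ell)$. ∎

## E Proof of Proposition 2.2

We may assume $\mathrm{BCR}_T\le\ell^3$. Let $\mathcal R(f)$ be the expected regret on $f$, and let $p$ be the prior density. Fix $j$, $\eta\in(0,1)$, and a ball $A\subset\mathbb R^{J-1}$ for the other coordinates $f_{-j}$. Let $f^u$ be the vector with these coordinates and $f_j=\max_{i\ne j}f_i-u$.

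For $u>0$, the Kullback–Leibler divergence between the runs on $f^u$ and $f^{-\eta u}$ is $(1+\eta)^2u^2\,\mathbb E_{f^u}N_T(j)/2$. Apply the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ to $E=\{N_T(j)>T/2\}$. After rearrangement, it gives
$$u^2\,\mathbb E_{f^u}N_T(j)\ge\frac{2\bigl(\log(Tu^2)-\log G\bigr)}{(1+\eta)^2},\qquad G=\frac{4u}{\eta}\bigl(\mathcal R(f^u)+\mathcal R(f^{-\eta u})\bigr).$$

Integrate against the measure $d\pi=p(f^0)\,df_{-j}\,du/u$ on $A\times[T^{-1/2},1/\ell]$, whose mass is of order $\ell$. On this set, $p(f^u)$ and $p(f^{-\eta u})$ are uniformly $(1+o(1))p(f^0)$. Hence $\int G\,d\pi=O(\mathrm{BCR}_T)$, and Jensen's inequality gives $\int\log G\,d\pi\le O(\ell\log\ell)$. Therefore
$$\mathbb E[\Delta_jN_T(j)]\ge\frac{1-o(1)}{(1+\eta)^2}\cdot\frac{\ell^2}{2}\int_Ap(f^0)\,df_{-j}.$$
As $A$ increases to $\mathbb R^{J-1}$, the integral tends to $\sum_{i\ne j}\rho_{ij}$. Summing over $j$ and letting $\eta\downarrow0$ completes the proof. ∎
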